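# Hesitation Sets the Minimax Rate for Personalized Decision Support with Conformal Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-support system chooses one of $K$ nested conformal prediction sets, a human picks a label from it, and the system is rewarded if the pick is correct. Wu & Li (2026) state that, for monotone humans and $\beta$-Hölder rewards on $d$-dimensional contexts, regret $\widetilde O(T^{(\beta+d)/(2\beta+d)})$ is attainable with logarithmic dependence on $K$. We show that the attainable rate depends on the human's *hesitation* $r$, the largest number of different labels she may pick from one set in one context. Suppose that she is monotone and knows nothing about the label beyond the context, that label and choice probabilities are $\beta$-Hölder in the context, and that the number of labels is unrestricted. For $K\ge T^{1/3}$, the minimax regret is then

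$$T^{\frac{(2r-1)\beta+rd}{(3r-1)\beta+rd}}$$

up to factors polylogarithmic in $KT$. We also determine the rates for smaller $K$ and for simple regret. One algorithm attains all of them without knowing $r$. The rate stated by Wu & Li is therefore impossible already for $r=2$. For deterministic humans ($r=1$), we prove it under monotonicity and reward continuity alone, with no dependence on $K$.

## 1. Introduction

Prediction sets let a model narrow down a decision while a person makes it. A larger set contains the true label more often, but it also offers more ways to go wrong. The significance level $\alpha$ controls this balance, and its best value varies across people and tasks.

Wu & Li (2026) learn $\alpha$ with a contextual bandit under two assumptions. **Continuity** means that nearby contexts and levels have similar mean rewards. **Monotonicity** means that a correct human stays correct when the set shrinks around the true label. They state that monotonicity reduces the cost of $K$ levels from a power of $K$ to a power of $\log K$.

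Their model has a third feature. The context describes both the person and the task, and the answer is a function of the context, the set and, in their Appendix A, internal randomness. Such a human has no private information about the label. Labels of probability at most $\delta$ then contribute at most $\delta$ to her accuracy, however many are shown. This suggests that only a few levels should matter, and it raises the question we study:

*How many levels must the system effectively explore when the human knows nothing beyond the context?*

At accuracy $\delta$, the answer is about $\min\{K,\delta^{-(1-1/r)}\}$ for a human who hesitates among $r$ labels. Unlikely labels can act as the digits of a counter, whose steady rise offsets the gradual loss of a likely label. A counter with $r-1$ digits keeps $\delta^{-(1-1/r)}$ levels in contention, and we prove that no monotone human can do substantially more.

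We make three contributions, all for the 0–1 reward and monotone humans without private information:

1. A lower bound for every $r$, on instances that satisfy both assumptions of Wu & Li and whose label sets may grow with $K$.
2. An adaptive grouping algorithm that matches it up to logarithmic factors when label and choice probabilities are Hölder in the context.
3. A bound free of $K$ for deterministic humans, which requires continuity only of the mean reward.

## 2. Related Work

### 2.1. Prediction Sets for Human Decisions

Straitouri et al. (2023) tune $\alpha$ under a logit model of the expert. Straitouri & Gomez Rodriguez (2024) introduce counterfactual monotonicity and state a regret bound of $O(\sqrt{T\log K\log T})$. Wu & Li (2026) add contexts, simple regret and adaptive grouping. Section 5.2 compares our results with both guarantees.

Other models let the expert use features that the system cannot see (De Toni et al., 2024). Our lower bound carries over to these larger models, but our upper bounds do not cover them. At the level of choice probabilities, monotonicity gives the regularity axiom of assortment optimization (Berbeglia & Joret, 2020) along a chain of sets.

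### 2.2. Contextual Bandits and Pricing

Rigollet & Zeevi (2010) and Perchet & Rigollet (2013) establish the rates for Hölder contextual bandits with unstructured arms. We borrow their bump functions and their use of successive refinement with inherited arms.

Posted pricing has regret exponent $2/3$ (Kleinberg & Leighton, 2003), and exponent $(2\beta+d)/(3\beta+d)$ is attainable with Hölder valuations (Tullii et al., 2024). From Kleinberg and Leighton we take the idea of tying many arms and then postponing one decrement of a monotone function. In pricing, a rising price keeps the arms tied. Here the rise must be built from a limited budget of label probability, and this gives exponents strictly below the pricing exponent for every finite $r$.

Cesa-Bianchi et al. (2019) search for the steps of a monotone demand curve, and Erez et al. (2024) exploit the sparsity of classification rewards. Our algorithms use related ideas.

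### 2.3. Counters

Maintaining $n$ items in at most $s$ static structures costs order $n^{1+1/s}$ in rebuilding (Bentley & Saxe, 1980). Yi (2008) proves a related bound by induction on $s$. Our construction and Lemma B.1 adapt this trade-off to real-valued components that may also shrink. We know of no earlier use of it in regret analysis.

## 3. Problem Setting

Contexts are i.i.d. from an unknown distribution on $[0,1]^d$, and $\|\cdot\|$ is the supremum norm. The label set $\mathcal Y$ is finite but arbitrary. Decreasing significance levels $\alpha_1>\dots>\alpha_K$ give known, nonempty sets $C_1(x)\subseteq\dots\subseteq C_K(x)$. Round $t$ runs as follows:

1. The learner sees $x_t$ and chooses an arm $k_t$.
2. The human answers $\hat y_t=h(x_t,C_{k_t}(x_t),U_t)\in C_{k_t}(x_t)$.
3. The learner sees the true label $y_t\sim p(x_t)$ and the reward $\mathbf 1\{\hat y_t=y_t\}$.

The internal randomness $U_t$ is i.i.d. and independent of contexts and labels. If $q_y(k,x)$ is the probability of answer $y$, the mean reward is

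$$\mu(k,x)=\sum_y p_y(x)\,q_y(k,x).$$

Let $\mu^*(x)=\max_k\mu(k,x)$, and let $\hat\pi$ be the policy returned after $T$ rounds. The expected simple and cumulative regrets are

$$S(T)=\mathbb E\big[\mu^*(x)-\mu(\hat\pi(x),x)\big],\qquad R(T)=\mathbb E\sum_{t=1}^T\big[\mu^*(x_t)-\mu(k_t,x_t)\big],$$

where $x$ is a fresh context. Returning the policy of a uniformly random round gives $S(T)=R(T)/T$. It therefore suffices to bound $S$ from below and $R$ from above.

Throughout, $\beta\in(0,1]$. We allow $d=0$, meaning no context. In that case we set $\beta=1$ and read every cube as a single point.

## 4. Methodology

### 4.1. Structural Assumptions

**Assumption 4.1** (Reward continuity). For all $k,x,x'$, we have $|\mu(k,x)-\mu(k,x')|\le 2\|x-x'\|^\beta$.

**Assumption 4.2** (Monotonicity). For all $x,u$ and $k<k'$, if $h(x,C_{k'}(x),u)\in C_k(x)$, then $h(x,C_k(x),u)=h(x,C_{k'}(x),u)$.

The first is the context part of Wu & Li's Assumption 4.1, with a normalized constant. The second is their Assumption 4.2 for the 0–1 reward. It implies that $q_y(k,x)$ is nonincreasing in $k$ once $y$ has entered the set.

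**Assumption 4.3** (Component continuity). For all $y,k,x,x'$, both $|p_y(x)-p_y(x')|$ and $|q_y(k,x)-q_y(k,x')|$ are at most $\|x-x'\|^\beta$.

This follows from the context parts of their Assumptions A.1 and A.3, with exponent $\beta$ and unit constants. Since $p$ and $q$ are probability vectors, it gives

$$\Big|\sum_{y\in B}p_y(x)q_y(k,x)-\sum_{y\in B}p_y(x')q_y(k,x')\Big|\le 2\|x-x'\|^\beta\quad\text{for all }B\subseteq\mathcal Y. \tag{1}$$

In particular, it implies Assumption 4.1.

**Definition 4.4** (Hesitation). The human has hesitation at most $r\in\{1,2,\dots,\infty\}$ if every vector $q(k,x)$ has at most $r$ nonzero entries. We write $\mathcal P_r$ for the class of such instances that have at most $K$ arms and satisfy Assumptions 4.2 and 4.3.

Thus $r=1$ is a deterministic human, and $r=\infty$ is no restriction. The $r$ labels are unknown and may change with the set and the context. Define

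$$N_r(\delta)=\min\{K,\delta^{-(1-1/r)}\},\qquad \varepsilon_r=\min\Big\{(K/T)^{\frac{\beta}{2\beta+d}},\;T^{-\frac{r\beta}{(3r-1)\beta+rd}}\Big\},$$

with the limiting values for $r=\infty$. These quantities satisfy

$$T\varepsilon_r^{2+d/\beta}=N_r(\varepsilon_r). \tag{2}$$

### 4.2. Grouped Bisection

Let $\Lambda=\lceil\log_2(2KT)\rceil$. A group $g$ of depth $\ell$ is a dyadic cube of side $2^{-\ell}$. It has center $x_g$, resolution $\delta=2^{-\beta\ell}$ and a set $A_g$ of active arms.

**Algorithm 1.** Start with the group $[0,1]^d$ and all arms active. In each round, the current group containing $x_t$ advances by one visit through the following modules.

**Module 1: Sort the labels.** Play any active arm for $\lceil\Lambda/\delta^2\rceil$ visits, and let $\hat p$ be the empirical label distribution. For each integer $j\ge0$ with $2^{-j}>\delta$, form the class

$$Y_j=\{y:2^{-j-1}<\hat p_y\le 2^{-j}\}.$$

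Cut $A_g$ into *$j$-blocks*, the maximal runs on which $Y_j\cap C_k(x_g)$ is constant. On each $j$-block, Assumption 4.2 makes the class contribution

$$f_j(k)=\sum_{y\in Y_j}p_y(x_g)\,q_y(k,x_g)$$

nonincreasing in $k$.

**Module 2: Bisect each block.** A *query* $(j,k)$ plays arm $k$ for $\lceil 18\Lambda 2^{-j}/\delta^2\rceil$ fresh visits. It returns the average $\hat f_j(k)$ of $\mathbf 1\{\hat y_t=y_t\}\mathbf 1\{y_t\in Y_j\}$.

For each $j$ and each $j$-block, query the first and last arms. Then treat each pair of consecutive queried arms $k<k'$ that has active arms between them:

- If $\hat f_j(k)-\hat f_j(k')>7\delta$, query the median of those arms and recurse on both sides.
- Otherwise, assign all of them the value $\hat f_j(k)$.

**Module 3: Eliminate and refine.** Set $\hat\mu=\sum_j\hat f_j$. Keep the active arms whose estimate is within $32\Lambda\delta$ of the largest. Replace $g$ by its $2^d$ children, which inherit these arms.

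Class $j$ has at most $2^{j+1}$ blocks, and its queries cost in proportion to $2^{-j}$. These factors cancel, so the cost of a group is governed by the number of queries per block. The hesitation $r$ enters only in bounding that number.

## 5. Theoretical Guarantees

### 5.1. Minimax Rates

**Theorem 5.1** (Lower bound). *Let $K,T\ge2$, $r\in\{1,2,\dots,\infty\}$ and $\bar r=\min\{r,\lceil\log_2T\rceil\}$. There is a finite family in $\mathcal P_r$, with uniform contexts and at most $2K+\bar r+1$ labels, on which every learner's worst-case $S(T)$ and worst-case $R(T)/T$ are at least*

$$\frac{\varepsilon_r}{2048\,(d+1)\,\bar r^{\,2}}.$$

*This holds even if the learner also sees $\hat y_t$. The sets are conformal sets at population quantiles, and every instance satisfies the joint Hölder condition*

$$|\mu(k,x)-\mu(k',x')|\le 2\big(\|x-x'\|_2+|\alpha_k-\alpha_{k'}|\big)^\beta. \tag{3}$$

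**Theorem 5.2** (Upper bound). *Let $K,T\ge2$. Algorithm 1 uses $T$ and $\beta$, but not $r$. For every $r$ and every instance in $\mathcal P_r$, it achieves $R(T)\le C\Lambda^8\,T\varepsilon_r$, where $C$ is an absolute constant. Returning the policy of a random round gives $S(T)\le C\Lambda^8\varepsilon_r$.*

For fixed $d$, the minimax simple and cumulative regrets over $\mathcal P_r$ are thus $\varepsilon_r$ and $T\varepsilon_r$, up to factors polylogarithmic in $KT$. For $K\ge T^{1/3}$, the exponents of cumulative regret are as follows.

| Hesitation | With contexts | Without contexts |
|---|---|---|
| $1$ | $(\beta+d)/(2\beta+d)$ | $1/2$ |
| $2$ | $(3\beta+2d)/(5\beta+2d)$ | $3/5$ |
| $r$ | $((2r-1)\beta+rd)/((3r-1)\beta+rd)$ | $(2r-1)/(3r-1)$ |
| $\infty$ | $(2\beta+d)/(3\beta+d)$ | $2/3$ |

For $r=1$, Assumption 4.3 forces the answer at each arm to be the same in every context. The next theorem removes this restriction.

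**Theorem 5.3** (Deterministic humans). *Let $T\ge3$. If $r=1$ and Assumptions 4.1 and 4.2 hold, the algorithm of Appendix D, which uses $T$ and $\beta$, achieves*

$$R(T)\le C\,2^d\,T^{\frac{\beta+d}{2\beta+d}}(\ln T)^{\frac{2\beta}{2\beta+d}}$$

*for an absolute constant $C$, whatever the numbers of arms and labels.*

By Theorem 5.1, the exponent of $T$ here is optimal.

### 5.2. Consequences for Earlier Guarantees

Taking $r=2$ in Theorem 5.1 gives the following.

**Corollary 5.4.** *With at most $\lceil T^{1/5}\rceil$ arms and $O(T^{1/5})$ labels, there are instances of hesitation two that satisfy Assumption 4.2 and (3), on which every learner has worst-case regret*

$$S(T)=\Omega\big(T^{-\frac{2\beta}{5\beta+2d}}\big),\qquad R(T)=\Omega\big(T^{\frac{3\beta+2d}{5\beta+2d}}\big).$$

The counterfactual bounds in Corollaries 5.3 and 5.4 of Wu & Li are polynomially smaller. They therefore cannot follow from continuity and monotonicity once the human may randomize.

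Their Appendix F.1 adds a group-level ordering assumption. One of its clauses bounds an arm's mean reward by $O(\operatorname{diam}(g)^\beta)$ as soon as that arm is played and misses the true label. Our instances violate this clause in small groups, since arms that can miss still have mean reward above $1/4$.

Now take $d=0$, with a calibration set that contains each threshold of Section 6 once. The corollary then shows that the $O(\sqrt{T\log K\log T})$ bound of Straitouri & Gomez Rodriguez (2024) cannot hold with a constant independent of the number of labels.

## 6. The Counter Construction

The human in this construction gradually abandons one likely label, the *anchor*. To keep the arms tied, the other labels must contribute $\Delta/2$ more at each arm. Old labels cannot regain weight, so every rise needs a new label.

With a single other label in use, arm $k$ needs a new label of probability about $k\Delta$, and $N$ arms cost about $N^2\Delta$. Writing $k$ with $s$ digits lowers this cost to about $N^{1+1/s}\Delta$.

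**Parameters.** Fix a finite $r$ and put

$$\Delta=\frac{\varepsilon_r}{64r^2},\qquad N=\max\{2,\lfloor N_r(\varepsilon_r)\rfloor\}\le K.$$

Index the arms by $k=0,\dots,N-1$.

Divide $[0,1]^d$ into $M=\nu^d$ equal cubes, where $\nu=\lfloor\Delta^{-1/\beta}/2\rfloor$. On a cube $g$, let $\varphi(x)=(2\nu\operatorname{dist}(x,\partial g))^\beta\in[0,1]$, with $\varphi=1$ if $d=0$. Each cube has a hidden arm $\theta_g$, and we set

$$\psi_k(x)=\Delta\,\varphi(x)\,\mathbf 1\{k=\theta_g\}\qquad(x\in g).$$

**Labels for $r\ge2$.** Let $s=r-1$ and $b=\lceil N^{1/s}\rceil$. Write $k=\sum_{i<s}k_ib^i$ in base $b$, and put

$$w_k=\tfrac12-k\Delta,\qquad v_k=\tfrac14+\tfrac1{4s}+k\Delta.$$

Scores and label probabilities do not depend on $x$ or $\theta$.

| Label | Score | Probability |
|---|---|---|
| anchor | $0$ | $1/2$ |
| $(0,k)$, for $0\le k<N$ | $k$ | $(k_0+1)\Delta/(2v_k)$ |
| $(i,u)$, for $1\le i<s$ and $0\le ub^i<N$ | $ub^i$ | $2s\Delta b^i\,(u\bmod b)$ |
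| filler | $N$ | the remainder |

The set $C_k$ consists of the labels with score at most $k$. The *current label* of digit $i$ at arm $k$ is $(i,\lfloor k/b^i\rfloor)$.

**The human for $r\ge2$.** Let $U$ be uniform on $[0,1]$, and divide this interval from left to right:

- On each of the first $s-1$ pieces, of length $1/(4s)$, she answers the current label of digit $1,\dots,s-1$ respectively.
- On the next piece, of length $w_k+\psi_k(x)$, she answers the anchor.
- On the last piece, of length $v_k-\psi_k(x)$, she answers $(0,k)$.

When $\psi_k=0$, the anchor contributes $1/4-k\Delta/2$ and the digits together contribute $(k+1)\Delta/2$. Hence

$$\mu(k,x)=\tfrac14+\tfrac\Delta2+\psi_k(x)\big(\tfrac12-p_{(0,k)}\big). \tag{4}$$

**The case $r=1$.** Here $N=2$. Take labels $0$ and $1$, with scores $0$ and $1$, so that $C_0=\{0\}$ and $C_1=\{0,1\}$. The human answers $k$ at arm $k$, and $p_0(x)=\frac12+\frac12(\psi_0(x)-\psi_1(x))$.

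## 7. Conclusion

For monotone humans without private information, and under component continuity, hesitation determines the minimax cost of personalizing a conformal predictor. Deterministic humans allow the classical two-arm rate. Hesitation among about $\log T$ labels already gives the pricing exponent.

Three questions remain open: the exact logarithmic factors, rewards other than accuracy, and the rate for finite $r\ge2$ when only the mean reward is continuous.

## A. Proof of Theorem 5.1

### A.1. The Instances Are Admissible

First let $r\ge2$ be finite.

**Total probability.** We have $b\le2N^{1/s}$ and $N\le2\varepsilon_r^{-s/(s+1)}$, so $bN\le8/\varepsilon_r$. Since $v_k\ge1/4$, the labels of digit $0$ have total probability at most $2bN\Delta$. Each digit $i\ge1$ has at most $N/b^i$ labels of positive probability, each at most $2s\Delta b^{i+1}$. All digit labels together therefore have probability at most

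$$2s^2bN\Delta\le\tfrac14.$$

So $p$ is a distribution and $p_{(0,k)}\le1/4$. Since $b\ge2$, we also get $N\Delta\le1/16$, and there are at most $2N+r+1$ labels. Finally, $\Delta\le1/(4s)$, so

$$w_k+\psi_k\ge\tfrac14,\qquad v_k-\psi_k\ge\tfrac14. \tag{5}$$

**Monotonicity and hesitation.** Because $0\le\psi_k\le\Delta$, the length $w_k+\psi_k(x)$ is nonincreasing in $k$. For fixed $U$, passing from arm $k-1$ to arm $k$ thus either preserves the answer or changes it to a label of score $k$. An answer at arm $k'$ that lies in $C_k$ has therefore not changed since arm $k$. This is Assumption 4.2.

At each arm the human answers only the anchor or one of the $s$ current labels. Her hesitation is at most $r$.

**Continuity in the context.** Let $E_k$ be the complement in $\mathbb R^d$ of the union of the open cubes with $\theta_g=k$. Then $\psi_k=\Delta(2\nu)^\beta\operatorname{dist}(\cdot,E_k)^\beta$ and $\Delta(2\nu)^\beta\le1$. So $\psi_k$ is $\beta$-Hölder with constant $1$, which gives Assumption 4.3.

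**Calibration and joint continuity.** Put $\alpha_k=1-p(C_k)$. Since $p_{(0,k)}\ge\Delta/2$, the $(1-\alpha_k)$-quantile of the true label's score is $k$, and distinct levels differ by at least $\Delta/2$. By (4), the rewards of two arms at the same context differ by at most $\Delta/2$. Hence

$$|\mu(k,x)-\mu(k',x')|\le\|x-x'\|^\beta+|\alpha_k-\alpha_{k'}|,$$

which implies (3).

For $r=1$, Assumptions 4.2 and 4.3 are immediate. The levels $0.6$ and $0.2$ produce $C_0$ and $C_1$ for every $\theta$. The last display holds because the two rewards differ by at most $\Delta\le0.4$.

In both cases, the arm $\theta_g$ is optimal on $g$, and every other arm has gap at least $\Delta\varphi(x)/4$.

### A.2. The Hidden Arms Cannot Be Found

We have $\nu\ge\Delta^{-1/\beta}/4$, $\Delta\le\varepsilon_r/64$ and $N_r(\varepsilon_r)\le2N$. With (2), these give

$$\frac{\Delta^2T}{M}\le4^d\,T\Delta^{2+d/\beta}\le\frac{N_r(\varepsilon_r)}{64^2}\le\frac{N}{2048}. \tag{6}$$

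Draw the $\theta_g$ independently and uniformly. Fix a cube $g$ and the hidden arms of all other cubes. Let $P_k$ be the law of the transcript, including the answers and the learner's randomness, when $\theta_g=k$. Let $Q$ be its law when all the functions $\psi_k$ are set to zero on $g$.

For $r\ge2$, a round has different conditional laws under $Q$ and $P_k$ only if its context lies in $g$ and arm $k$ is played. In such a round, two answer probabilities change by at most $\Delta$. By (5) and $\mathrm{KL}\le\chi^2$, the round contributes divergence at most $8\Delta^2$. The cube receives $T/M$ visits in expectation, so the chain rule and (6) give

$$\frac1N\sum_k\mathrm{KL}(Q\,\|\,P_k)\le\frac{8\Delta^2T}{MN}\le\frac1{256}.$$

For $r=1$, every visit to $g$ contributes at most $2\Delta^2$. Since $N=2$, the same bound holds.

Define

$$W_k=\frac{\mathbb E_x[\varphi(x)\mathbf 1\{\hat\pi(x)=k\}\mid x\in g]}{\mathbb E_x[\varphi(x)\mid x\in g]}.$$

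Then $W_k\in[0,1]$ and $\sum_kW_k=1$. Pinsker's and Jensen's inequalities give

$$\frac1N\sum_k\mathbb E_{P_k}W_k\le\frac1N+\sqrt{\frac1{512}}\le\frac34.$$

For $d\ge1$, the variable $2\nu\operatorname{dist}(x,\partial g)$ is the minimum of $d$ independent uniform variables on $[0,1]$. Hence $\mathbb E\varphi\ge1/(d+1)$, and this also holds for $d=0$. Summing over cubes, the simple regret averaged over $\theta$ is at least

$$\frac\Delta4\cdot\frac1{d+1}\cdot\frac14=\frac{\varepsilon_r}{1024(d+1)r^2}.$$

If $r>\bar r$, use the family for $\bar r$, which lies in $\mathcal P_r$, and note that $\varepsilon_{\bar r}\ge T^{-1/\bar r}\varepsilon_r\ge\varepsilon_r/2$. The bound on $R(T)$ follows from the reduction in Section 3. ∎

## B. Counters Are Extremal

Call a nonnegative sequence *fading* if it is nonincreasing from its first positive term onward. In particular, a fading sequence that returns to zero stays there. By Assumption 4.2, $p_y(x)q_y(k,x)$ is fading along any increasing sequence of arms.

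**Lemma B.1.** *Let $s\ge1$ and $\delta>0$. Consider finitely many fading sequences $c_y(0),\dots,c_y(n)$, of which at most $s$ are positive at each index. Suppose that $V(i)=\sum_yc_y(i)$ satisfies $V(i+1)\ge V(i)+\delta$ for all $i<n$. Then*

$$P:=\sum_{y:\,c_y(0)=0}\max_ic_y(i)\;\ge\;\frac{\delta\,n^{1+1/s}}{16s^3}.$$

*Proof.* We use induction on $s$, and may assume $n\ge1$. Delete the sequences with $c_y(0)>0$. They are nonincreasing, so the hypotheses still hold, and $V(i)\ge i\delta$.

Let $\lambda=1/(4s)$ and $i_1=\lceil\lambda n\rceil$. Given $i_t\le n$, choose $y_t$ with $c_{y_t}(i_t)\ge\lambda n\delta/s$. Let $I_t$ be the longest run of indices starting at $i_t$ on which $c_{y_t}$ is positive, and let $i_{t+1}$ be the next index.

The resulting runs $I_1,\dots,I_m$ partition $\{i_1,\dots,n\}$, which has at least $(1-\lambda)n$ elements. The $y_t$ are distinct, because each has returned to zero before the next run begins. Hence $P\ge m\lambda n\delta/s$, which proves the claim whenever $m\ge\lambda n^{1/s}$.

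If $s=1$, then $V=c_{y_t}$ on $I_t$, so $V$ cannot increase there. Every run is then a single index, and $m\ge(1-\lambda)n\ge\lambda n$. This settles the base case.

Now let $s\ge2$ and $m<\lambda n^{1/s}$. On $I_t$, delete the positive, nonincreasing sequence $c_{y_t}$. The remaining sequences satisfy the hypotheses with $s-1$ and $n_t=|I_t|-1$.

The sequences counted by the inductive bound on $I_t$ vanish at $i_t$ and are positive later in $I_t$. Being fading, they have their first positive term in $I_t$. No sequence is therefore counted in two runs.

Since $\sum_tn_t\ge(1-\lambda)n-m\ge(1-2\lambda)n$, convexity gives

$$P\ge\frac{\delta}{16s^3}\sum_{t=1}^m n_t^{s/(s-1)}\ge\frac{\delta}{16s^3}\left(\frac{(1-2\lambda)^sn^s}{m}\right)^{1/(s-1)}.$$

Finally, $(1-2\lambda)^s\ge1/2\ge\lambda$, so the quantity in parentheses is at least $n^{s-1/s}$. Raising this to the power $1/(s-1)$ gives $n^{1+1/s}$. ∎

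## C. Proof of Theorem 5.2

A group splits only after at least $\delta^{-2}$ visits, and a child's resolution is at least half of its parent's. Every group created within $T$ rounds thus has $\delta\ge1/(2\sqrt T)$. So $\log_2(1/\delta)\le\Lambda$, and each group has at most $\Lambda$ classes.

### C.1. Accuracy

**Lemma C.1.** *With probability at least $1-1/T$, all completed estimates satisfy:*

1. $|\hat p_y-p_y(x)|\le3\delta$ *for all labels $y$ and all $x\in g$;*
2. $|\hat f_j(k)-f_j(k)|\le3\delta$ *for every query $(j,k)$.*

*Proof.* Extend the process beyond round $T$. Condition on the history before an estimate's first sample, and on the group that contains this sample. The samples of the estimate are then i.i.d., with contexts drawn conditionally on $g$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function based on $n$ samples has uniform error above $\delta$ with probability at most $2e^{-2n\delta^2}$. Order the labels arbitrarily. Except with probability $2e^{-2\Lambda}$, every $\hat p_y$ is then within $2\delta$ of its mean. Assumption 4.3 gives item 1.

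Given item 1, a query averages Bernoulli variables whose mean is at most $2^{-j}+3\delta\le4\cdot2^{-j}$. By (1), this mean is within $2\delta$ of $f_j(k)$. With $n\ge18\Lambda2^{-j}/\delta^2$ samples, Bernstein's inequality bounds the probability of a sampling error above $\delta$ by

$$2\exp\Big(-\frac{n\delta^2}{8\cdot2^{-j}+2\delta/3}\Big)\le2e^{-2\Lambda}.$$

At most one estimate starts in each round, and $2Te^{-2\Lambda}\le1/T$. ∎

We work on this event from now on.

**Lemma C.2.** *For every group $g$ and every $x\in g$, the set $A_g$ contains an optimal arm for $x$, and all its arms have gap at most $128\Lambda\delta$ at $x$.*

*Proof.* The claim holds at the root. Suppose that it holds for $g$.

An arm that is not queried lies between queried arms $k<k'$ with $\hat f_j(k)-\hat f_j(k')\le7\delta$. Since $f_j$ is nonincreasing on the block, the value assigned to that arm has error at most $10\delta$.

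Labels outside all classes have $\hat p_y\le\delta$, so $p_y(x_g)\le4\delta$. Together they contribute at most $4\delta$ to $\mu(k,x_g)$. Using (1), for all $k\in A_g$ and $x\in g$,

$$|\hat\mu(k)-\mu(k,x)|\le10\Lambda\delta+4\delta+2\delta\le16\Lambda\delta.$$

Module 3 therefore keeps every active arm that is optimal for $x$, and each survivor has gap at most $64\Lambda\delta$. The children have resolution at least $\delta/2$, which completes the induction. ∎

### C.2. The Number of Queries

**Lemma C.3.** *If $k_0<\dots<k_n$ lie in one $j$-block and $f_j(k_i)-f_j(k_{i+1})\ge\delta$ for all $i<n$, then $n=O(\Lambda^4N_r(\delta))$.*

*Proof.* Assume $n\ge1$. Put $G=128\Lambda+1$ and $n'=\lfloor(n-1)/G\rfloor$, and consider the arms $k_0,k_G,\dots,k_{n'G}$.

Between successive arms of this list, $f_j$ falls by at least $G\delta$. By Lemma C.2, $\mu(\cdot,x_g)$ changes by at most $128\Lambda\delta$. So the contribution of the other labels,

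$$V(i)=\sum_{y\notin Y_j}p_y(x_g)\,q_y(k_{iG},x_g),$$

rises by at least $\delta$ at each step.

All arms in the list precede $k_n$, so $f_j$ is positive at each of them. Hence one of the human's possible answers lies in $Y_j$, and at most $r-1$ terms of $V(i)$ are positive. These terms are fading, and their maxima sum to at most $\sum_yp_y(x_g)=1$. There are three cases.

- If $r=1$, then $V=0$, so $n'=0$.
- If $2\le r\le\Lambda$, Lemma B.1 with $s=r-1$ gives $n'\le16\Lambda^3\delta^{-(1-1/r)}$.
- If $r>\Lambda$, then $V\le1$ gives $n'\le1/\delta\le2\delta^{-(1-1/r)}$.

The result follows from $n\le G(n'+1)$ and $n<K$. ∎

Module 2 splits an interval only if $f_j$ falls by more than $7\delta-6\delta=\delta$ across it. The intervals split at one level of the recursion have disjoint interiors. Their left endpoints, followed by the last right endpoint, thus satisfy the hypothesis of Lemma C.3. There are at most $\Lambda$ levels, so each block needs $O(\Lambda^5N_r(\delta))$ queries.

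Class $j$ has fewer than $2^{j+1}$ labels, and hence at most $2^{j+1}$ blocks. Each of its queries takes at most $19\Lambda2^{-j}/\delta^2$ visits. Summing over classes and adding Module 1, a group receives

$$O\big(\Lambda^7N_r(\delta)/\delta^2\big) \tag{7}$$

visits before it splits.

### C.3. Summing the Regret

By Lemma C.2, the groups with $\delta\le\varepsilon_r$ contribute at most $128\Lambda T\varepsilon_r$ in total.

There are at most $\delta^{-d/\beta}$ groups of resolution $\delta$. By (7) and Lemma C.2, those with $\delta>\varepsilon_r$ contribute

$$O(\Lambda^8)\sum_{\delta>\varepsilon_r}N_r(\delta)\,\delta^{-1-d/\beta}=O\big(\Lambda^8N_r(\varepsilon_r)\,\varepsilon_r^{-1-d/\beta}\big)=O(\Lambda^8T\varepsilon_r).$$

Here we used $N_r(\delta)\le N_r(\varepsilon_r)$, the geometric ratio $2^{\beta+d}\ge2$, and (2). The failure event of Lemma C.1 adds at most $1\le T\varepsilon_r$. ∎

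## D. Proof of Theorem 5.3

Let $\eta=(\ln^2T/T)^{\beta/(2\beta+d)}$, so that $T^{-1/2}\le\eta\le1$. Divide the context space into $M=\lceil\eta^{-1/\beta}\rceil^d\le2^d\eta^{-d/\beta}$ equal cubes, and treat each cube separately. We condition on which cube each round visits. The data within a cube are then i.i.d.

Fix a cube. Let $\bar\mu(k)$ be the conditional mean reward of arm $k$, and let $v=\max_k\bar\mu(k)$. Assumption 4.1 gives $|\mu(k,x)-\bar\mu(k)|\le2\eta$ on the cube. The regret of a visit is therefore at most $v-\bar\mu(k_t)+4\eta$.

Call an arm *good* if $\bar\mu(k)\ge v-4\eta$. Let $\tau$ be the first arm whose set contains the true label, with $\tau=K$ if there is none. The learner observes $\tau$ at every visit.

**Lemma D.1.** *The arm $\tau$ is good with probability at least $v$.*

*Proof.* Let $k^*$ maximize $\bar\mu$, and let $k^-$ be the last arm before $k^*$ that is not good. For every $x$ in the cube,

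$$\mu(k^-,x)<v-2\eta\le\mu(k^*,x).$$

The deterministic answers at these two arms therefore differ. By Assumption 4.2, the answer at $k^*$ lies outside $C_{k^-}(x)$. If no such arm $k^-$ exists, the same conclusion holds with $k^-=0$ and $C_0=\emptyset$.

The true label equals the answer at $k^*$ with probability $v$. When it does, $k^-<\tau\le k^*$, and all arms in this range are good. ∎

**Algorithm.** In each cube, run stages $u=1,\frac12,\frac14,\dots$ while $u\ge\eta$. Put $n_u=\lceil12\ln T/u\rceil$.

1. Play any arm for $n_u$ visits. The observed values of $\tau$, with repetitions, form the pool.
2. Play each member of the pool $n_u$ times.
3. If some average reward is at least $u$, stop the stages. From then on, run Exp3 on this pool with exploration rate $\gamma=\eta/(2u)$.

If no stage stops, play arm $1$ thereafter.

**Concentration.** By Lemma D.1 and the multiplicative Chernoff bounds, each of the following fails with probability at most $e^{-n_uu/6}\le T^{-2}$:

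- (a) If $v\ge u/2$, the pool contains a good arm.
- (b) A given pool member with $\bar\mu\le u/2$ has average reward below $u$.
- (c) A given pool member with $\bar\mu\ge2u$ has average reward at least $u$.

At most $T$ batches of visits are started, so failures add at most $1$ to the expected regret. Suppose that none occurs in the cube.

**Cost of the stages.** By (a) and (c), stage $u$ stops whenever $v\ge2u+4\eta$. Applying this to the preceding stage shows that stage $u$ is reached only if $v\le8u$. Its regret relative to $v$ is thus at most $8u(n_u+n_u^2)=O(\ln^2T/u)$. All stages together cost $O(\ln^2T/\eta)$.

If no stage stops, the last one has $u<2\eta$. Then $v\le8\eta$, and each later visit costs $O(\eta)$.

**Cost of Exp3.** If stage $u$ stops, then $v>u/2$ by (b), so the pool contains a good arm by (a).

Theorem 3.1 of Auer et al. (2002) concerns $n$ arms, any horizon and any rewards in $[0,1]$. It states that the expected total reward of Exp3 is at least

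$$(1-(e-1)\gamma)\,G_{\max}-\frac{n\ln n}{\gamma},$$

where $G_{\max}$ is the largest total reward of an arm.

Since $\gamma\le1/2$, we may replace $G_{\max}$ by the total reward of the good arm and take expectations. Over $t$ visits, the regret relative to $v$ is at most

$$4\eta t+2\gamma vt+\frac{n_u\ln n_u}{\gamma}=O\Big(\eta t+\frac{\ln^2T}{\eta}\Big),$$

where we used $v\le8u$. Summing over the cubes gives

$$R(T)=O\Big(\eta T+\frac{M\ln^2T}{\eta}\Big)=O(2^d\eta T).$$

This is the stated bound. ∎
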